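\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\lb}{\mathrm{lb}}

\title[Sums of squares and random rotations]{Sum-of-squares hierarchies
on the ball and the simplex via random rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The minimum of a polynomial $f$ of degree $d$ over the unit ball or the
standard simplex in $\R^n$ can be bounded from below using
Schm\"udgen-type certificates of degree $2r$. Slot proved that the error of
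these bounds is in $O(1/r^2)$. We give a short proof that uses neither
orthogonal polynomials nor spherical harmonics. We lift $f$ to a sphere and
average it over a random rotation, and we estimate the effect of this
averaging by Markov's inequality and the trapezoidal rule. The constants
improve as well: for $r\ge 2nd$, the error is at most
$(nd/r)^2(f_{\max}-f_{\min})$.
\end{abstract}

\maketitle

\section{Introduction}

Let $n\ge1$, and let $\X\subseteq\R^n$ be the unit ball or the standard
simplex:
\begin{align*}
B^n&=\{\x\in\R^n: 1-\|\x\|^2\ge0\},\\
\Delta^n&=\{\x\in\R^n: x_1\ge0,\ \dots,\ x_n\ge0,\ 1-x_1-\dots-x_n\ge0\}.
\end{align*}
Given $f\in\R[\x]$ of degree $d\ge1$, we write $f_{\min}$ and $f_{\max}$
for its least and greatest value on $\X$. Finding $f_{\min}$ is NP-hard on
both sets, so one looks for lower bounds that are easier to compute.

\subsection{Positivity certificates and lower bounds}
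Let $g_1,\dots,g_m$ be the polynomials in the above description of $\X$,
and let $\Sigma[\x]$ be the cone of sums of squares in $\R[\x]$. Every
element of the \emph{truncated preordering}
\[
\T(\X)_{2r}:=\Big\{\sum_{I\subseteq[m]}\sigma_Ig_I:\
\sigma_I\in\Sigma[\x],\ \deg(\sigma_Ig_I)\le2r\Big\},
\qquad g_I:=\prod_{i\in I}g_i,
\]
is nonnegative on $\X$. Following Lasserre~\cite{Lasserre}, one therefore
obtains lower bounds on $f_{\min}$ from the semidefinite programs
\[
\lb(f,\T(\X))_r:=\sup\{\lambda\in\R: f-\lambda\in\T(\X)_{2r}\}.
\]
They tend to $f_{\min}$ by Schm\"udgen's theorem~\cite{Schmudgen}. Our
subject is how fast they do so.

\subsection{Related work}
On the sphere, Reznick~\cite{Reznick} obtained a rate in $O(1/r)$ by
inverting an operator that sends nonnegative polynomials to sums of squares.
Fang and Fawzi~\cite{FF} reached $O(1/r^2)$ with integral kernels
$q(\x\cdot\y)^2$. They diagonalize the operator in spherical harmonics and
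choose $q$ using estimates for the roots of Gegenbauer polynomials.

Slot~\cite[Theorems 3 and 4]{Slot} carried this method over to $B^n$ and
$\Delta^n$ by means of Xu's closed forms of the Christoffel--Darboux kernel.
In the corrected arXiv version, his result reads
\begin{equation}\label{EQ:slot}
f_{\min}-\lb(f,\T(\X))_r\le
\frac{2n^2d^3\,\gamma(\X)_d}{r^2}\,(f_{\max}-f_{\min})
\qquad(r\ge2nd\sqrt d).
\end{equation}
The \emph{harmonic constant} $\gamma(\X)_d\ge1$ compares the supremum norms
of the orthogonal components of a polynomial with that of the polynomial
itself. It grows at most polynomially in each of $n,d$ when the other is
fixed. We know of no other proof of~\eqref{EQ:slot}. The same kernels are
used in~\cite{Magron} for products of sets; see~\cite{LS} for a survey.

The dependence on $r$ has since been improved. Blomenhofer et
al.~\cite{Betal} announce, with Lean certificates, a rate in $O(1/r^4)$ for
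a class of sets that includes $B^n$ and $\Delta^n$. Both they and Zhao and
Gan~\cite{ZG} obtain a rate in $O(\log^4(r)/r^2)$ for all Archimedean
quadratic modules. The constants in these statements are unspecified, so
they give neither the range of $r$ in~\eqref{EQ:slot} nor its polynomial
dependence on $n$ and $d$.

\subsection{Our contributions}
We give one elementary proof of the following two theorems.

\begin{theorem}\label{THM:ball}
Let $\X=B^n$ and let $f\in\R[\x]$ have degree $d$. For every integer
$r\ge2nd$,
\[
f_{\min}-\lb(f,\T(B^n))_r\le\frac{n^2d^2}{r^2}\,(f_{\max}-f_{\min}).
\]
\end{theorem}

\begin{theorem}\label{THM:simplex}
Let $\X=\Delta^n$ and let $f\in\R[\x]$ have degree $d$. For every integer
$r\ge2nd$,
\[
f_{\min}-\lb(f,\T(\Delta^n))_r\le\frac{n^2d^2}{r^2}\,(f_{\max}-f_{\min}).
\]
\end{theorem}

These contain~\eqref{EQ:slot}, because $2nd\le2nd\sqrt d$ and
$n^2d^2\le2n^2d^3\gamma(\X)_d$. Moreover, the constant is now polynomial in
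$n$ and $d$ jointly. Beyond linear algebra and standard facts about
rotation-invariant integration, the only result we quote is Markov's
inequality for the derivative of a univariate polynomial. In particular, we
assume no convergence result for the sphere. Table~\ref{TAB:comparison}
compares the two proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\textbf{step}&\textbf{in \cite{Slot}}&\textbf{here}\\\hline
defining the operator&Xu's summation formulas&a random rotation\\
bounding its inverse&eigenvalues, harmonic constant&Markov's inequality\\
choosing the square&roots of Gegenbauer polynomials&trapezoidal rule\\\hline
range of $r$&$r\ge2nd\sqrt d$&$r\ge2nd$\\
constant&$2n^2d^3\gamma(\X)_d$&$n^2d^2$\\\hline
\end{tabular}
\medskip
\caption{Ingredients and outcomes of the two proofs.}
\label{TAB:comparison}
\end{table}

\subsection{Outline of the proof technique}
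We work on the odd-dimensional unit sphere
\[
S:=S^{2k+1}\subseteq\R^{2k+2},\qquad k:=\lfloor n/2\rfloor,
\]
which is $S^n$ for odd $n$ and $S^{n+1}$ for even $n$. Both $B^n$ and
$\Delta^n$ are polynomial images of $S$, and sums of squares on $S$ give
certificates on $\X$ (Lemma~\ref{LEM:descent}).

Let $D,\ell\ge1$ be integers. Write $\Pol(S)_D$ for the space of
restrictions to $S$ of polynomials of degree at most $D$, and $\|\cdot\|_S$
for the supremum norm on $S$. Write $\Sigma(S)_{2\ell}$ for the cone of sums
of squares of elements of $\Pol(S)_\ell$. We look for a linear operator
$\K:\Pol(S)_D\to\Pol(S)_D$ and a small $\eta\ge0$ such that
\begin{align}
&\K1=1,\tag{P1}\label{P1}\\
&\K p\in\Sigma(S)_{2\ell}\quad\text{for all nonnegative }p\in\Pol(S)_D,
\tag{P2}\label{P2}\\
&\|\K p-p\|_S\le\eta\,\|p\|_S\quad\text{for all }p\in\Pol(S)_D.
\tag{P3}\label{P3}
\end{align}

\begin{lemma}\label{LEM:inversion}
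Assume that $\K$ satisfies \eqref{P1}, \eqref{P2} and \eqref{P3} with
$\eta<1$. If $F\in\Pol(S)_D$ and $\|F\|_S\le1$, then
$F+\frac1{1-\eta}\in\Sigma(S)_{2\ell}$.
\end{lemma}

\begin{proof}
By~\eqref{P3}, $\|\K p\|_S\ge(1-\eta)\|p\|_S$ for all $p$. So $\K$ is
injective, and thus bijective, as $\Pol(S)_D$ has finite dimension. Write
$F=\K p$. Then $\|p\|_S\le\frac1{1-\eta}$, so $p+\frac1{1-\eta}\ge0$ on $S$.
By~\eqref{P1} and~\eqref{P2},
$F+\frac1{1-\eta}=\K\big(p+\frac1{1-\eta}\big)\in\Sigma(S)_{2\ell}$.
\end{proof}

Our operator averages $p$ over a random rotation that moves every point of
$S$ along a great circle through one common angle $\theta$. Such rotations
exist because $2k+2$ is even. It is then clear that $\K$ preserves
$\Pol(S)_D$ and satisfies~\eqref{P1}. Property~\eqref{P2} holds when the
density of $\theta$ is a suitable square, and~\eqref{P3} can be checked on
one great circle at a time.

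Several of the ideas are borrowed. The scheme of Lemma~\ref{LEM:inversion}
is that of~\cite{Reznick,FF,Slot}, and $\K$ has a kernel of the form used
in~\cite{FF}. Passing between sphere, ball and simplex is standard in
approximation theory~\cite{Xu}, and it underlies the closed forms used
in~\cite{Slot}. The parity argument of Lemma~\ref{LEM:descent} is known;
see~\cite{dKLP,ZVP} and compare~\cite[Appendix A]{Slot}. Controlling a
positive operator by the mean of $1-\cos\theta$ goes back to
Korovkin~\cite{Korovkin}. Concentrating a square by placing its zeros at
quadrature nodes is the idea behind the Fej\'er--Korovkin kernel and the
spherical kernel of Newman and Shapiro~\cite{NS}. What we add is the
replacement of the spectral analysis of~\cite{FF,Slot} by the description
through rotations and the norm estimate~\eqref{P3}, together with the
observation that equally spaced nodes suffice.

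\subsection*{Organization}
Section~\ref{SEC:prelim} reduces the problem to the sphere and recalls two
univariate facts. Section~\ref{SEC:construction} defines $\K$ and
establishes~\eqref{P1} and~\eqref{P2}. Section~\ref{SEC:analysis}
establishes~\eqref{P3} and completes the proof.

\section{Preliminaries}\label{SEC:prelim}

\subsection{Preorderings and squares on the sphere}
Put $s=1$ if $\X=B^n$ and $s=2$ if $\X=\Delta^n$, and let
\[
\varphi(\z):=(z_1^s,\dots,z_n^s).
\]
This map sends both $S^n$ and $S^{n+1}$ onto $\X$. In particular,
$\varphi(S)=\X$.

\begin{lemma}\label{LEM:descent}
If $p\in\R[\x]$ and $p\circ\varphi\in\Sigma(S)_{2sr}$, then
$p\in\T(\X)_{2r}$.
\end{lemma}

\begin{proof}
After setting $z_{n+2}=0$ when $n$ is even, we have an identity
$p\circ\varphi=\sum_jh_j^2$ on $S^n$ with $\deg h_j\le sr$. Let $h$ be one
of the $h_j$, let $\z\in S^n$, and put $\x=\varphi(\z)$.

For the ball, $z_{n+1}^2=1-\|\x\|^2$. Hence $h(\z)=a(\x)+z_{n+1}b(\x)$ for
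polynomials $a,b$ with $\deg a\le r$ and $\deg b\le r-1$. The mean of
$h(\z)^2$ over the two signs of $z_{n+1}$ is
\[
a(\x)^2+(1-\|\x\|^2)\,b(\x)^2\in\T(B^n)_{2r}.
\]

For the simplex, $z_i^2=g_i(\x)$ for $1\le i\le n+1$. Sorting monomials by
the parities of their exponents gives
$h(\z)=\sum_{I\subseteq[n+1]}a_I(\x)\prod_{i\in I}z_i$, where
$|I|+2\deg a_I\le2r$ for each nonzero $a_I$. In the mean of $h(\z)^2$ over
all signs of $z_1,\dots,z_{n+1}$ the cross terms cancel, leaving
\[
\sum_{I\subseteq[n+1]}g_I(\x)\,a_I(\x)^2\in\T(\Delta^n)_{2r}.
\]

In both cases the sign changes preserve $S^n$ and fix $\x$. Summing over
$j$, we see that $p$ agrees on $\X$ with an element of $\T(\X)_{2r}$. Since
$\X$ has interior points, the two polynomials are equal.
\end{proof}

\subsection{Univariate polynomials}
Markov's inequality~\cite[Theorem 5.1.8]{BE} states that a real polynomial
$P$ of degree at most $D$ satisfies
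\begin{equation}\label{EQ:markov}
\max_{[-1,1]}|P'|\le D^2\max_{[-1,1]}|P|.
\end{equation}
Next, let $\Theta\subseteq(-\pi,\pi]$ consist of $2N$ points with spacing
$\pi/N$. The trapezoidal rule
\begin{equation}\label{EQ:trapezoid}
\int_{-\pi}^{\pi}T(\theta)\,d\theta=\frac\pi N\sum_{\theta\in\Theta}T(\theta)
\end{equation}
holds for every trigonometric polynomial $T$ of degree less than $2N$.
Indeed, it holds for $T=1$, and both sides vanish for $T=e^{ij\theta}$ with
$0<|j|<2N$.

\section{Construction of the averaging operator}\label{SEC:construction}

\subsection{A random rotation}
Let $q$ be a real univariate polynomial of degree $\ell$, to be chosen in
Section~\ref{SEC:square}, scaled so that the even function
\begin{equation}\label{EQ:rho}
\rho(\theta):=q(\cos\theta)^2\sin^{2k}\theta
\end{equation}
is a probability density on $[-\pi,\pi]$. Let $J_0$ be multiplication by $i$
on $\mathbb{C}^{k+1}=\R^{2k+2}$, and put $J:=UJ_0U^\top$, where $U$ is a
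Haar-distributed random orthogonal matrix. Since $J$ is orthogonal and
skew-symmetric, $\cos\theta\,\mathrm{Id}+\sin\theta\,J$ is orthogonal for
every $\theta$. Define
\begin{equation}\label{EQ:operator}
\K p(\z):=\E_J\int_{-\pi}^{\pi}
p(\cos\theta\,\z+\sin\theta\,J\z)\,\rho(\theta)\,d\theta
\qquad(\z\in S).
\end{equation}
This is an average of orthogonal changes of variables. So $\K$ maps
$\Pol(S)_D$ to itself and satisfies~\eqref{P1}.

\subsection{Sum-of-squares representation}

\begin{lemma}\label{LEM:sos}
The operator $\K$ satisfies~\eqref{P2}.
\end{lemma}

\begin{proof}
Fix $\z\in S$. Then $\uu:=J\z$ is a unit vector orthogonal to $\z$. If an
orthogonal matrix $V$ fixes $\z$, then $V\uu=(VJV^\top)\z$ has the same
distribution as $\uu$. Hence $\uu$ is uniformly distributed on the equator
$S\cap\z^\perp$.

Let $\mu$ be the surface measure of $S$. In polar coordinates around $\z$,
any continuous function $G$ on $S$ satisfies
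\[
\E_{\uu}\int_{-\pi}^{\pi}G(\cos\theta\,\z+\sin\theta\,\uu)
\sin^{2k}\theta\,d\theta=c\int_SG\,d\mu,
\]
where $c>0$ depends only on $k$. (The ranges $[-\pi,0]$ and $[0,\pi]$ each
sweep out $S$ once.) Take $G(\y)=q(\z\cdot\y)^2p(\y)$. As
$\z\cdot(\cos\theta\,\z+\sin\theta\,\uu)=\cos\theta$, we get
\[
\K p(\z)=c\int_Sq(\z\cdot\y)^2\,p(\y)\,d\mu(\y).
\]
Write $q(\z\cdot\y)=v(\y)^\top[\z]_\ell$, where $[\z]_\ell$ is the vector of
monomials of degree at most $\ell$. Then
$\K p(\z)=[\z]_\ell^\top M[\z]_\ell$ with $M=c\int_Svv^\top p\,d\mu$. If
$p\ge0$ on $S$, then $M$ is positive semidefinite, and so
$\K p\in\Sigma(S)_{2\ell}$.
\end{proof}

\section{Analysis of the averaging operator}\label{SEC:analysis}

\subsection{The distance to the identity}
The analysis depends on $q$ only through the number
\[
\tau:=\int_{-\pi}^{\pi}(1-\cos\theta)\,\rho(\theta)\,d\theta.
\]

\begin{lemma}\label{LEM:norm}
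The operator $\K$ satisfies~\eqref{P3} for every $\eta\ge D^2\tau$.
\end{lemma}

\begin{proof}
Fix $p\in\Pol(S)_D$, $\z\in S$ and $J$, and put
$T(\theta):=p(\cos\theta\,\z+\sin\theta\,J\z)$. Odd powers of $\sin\theta$
cancel in the even part of $T$, so
\[
\tfrac12\big(T(\theta)+T(-\theta)\big)=P(\cos\theta)
\]
for a polynomial $P$ of degree at most $D$. We have $P(1)=p(\z)$ and
$|P|\le\|p\|_S$ on $[-1,1]$. Thus $|P'|\le D^2\|p\|_S$ on $[-1,1]$
by~\eqref{EQ:markov}. As $\rho$ is an even probability density,
\[
\Big|\int_{-\pi}^{\pi}T(\theta)\rho(\theta)\,d\theta-p(\z)\Big|
=\Big|\int_{-\pi}^{\pi}\big(P(\cos\theta)-P(1)\big)\rho(\theta)\,d\theta\Big|
\le D^2\tau\,\|p\|_S.
\]
Now take the expectation over $J$.
\end{proof}

\subsection{Choosing the univariate square}\label{SEC:square}
We compute $\tau$ by the trapezoidal rule, and we spend the $\ell$ zeros of
$q$ on the nodes that are far from $0$.

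\begin{lemma}\label{LEM:square}
The polynomial $q$ of degree $\ell$ in~\eqref{EQ:rho} can be chosen so that
$\tau\le\pi^2n^2/(8\ell^2)$.
\end{lemma}

\begin{proof}
Put $N:=\ell+k+1$ and
\[
\theta_j:=\Big(j+\frac n2\Big)\frac\pi N\quad(j\in\mathbb{Z}),\qquad
q(t):=c'\prod_{j=1}^{\ell}(t-\cos\theta_j),
\]
where $c'>0$ is such that $\rho$ has integral $1$. Let $\Theta$ be the set
of the $2N$ points $\theta_j$ that lie in $(-\pi,\pi]$.

We claim that $\rho(\theta)=0$ for all $\theta\in\Theta$ with
$|\theta|>\theta_0$. Since $\rho$ is even and $-\theta_j=\theta_{-j-n}$, it
is enough to consider the nodes in $(\theta_0,\pi]$. For odd $n$, these are
$\theta_1,\dots,\theta_\ell$, where $q(\cos\theta)=0$. For even $n$, there
is one more node $\theta_{\ell+1}=\pi$, where $\sin^{2k}\theta=0$ because
$k\ge1$. This proves the claim.

At the remaining nodes, $1-\cos\theta\le\theta_0^2/2$. Both $\rho$ and
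$(1-\cos\theta)\rho$ are trigonometric polynomials of degree at most
$2\ell+2k+1<2N$. Applying~\eqref{EQ:trapezoid} to each of them gives
\[
\tau=\frac\pi N\sum_{\theta\in\Theta}(1-\cos\theta)\rho(\theta)
\le\frac{\theta_0^2}2\cdot\frac\pi N\sum_{\theta\in\Theta}\rho(\theta)
=\frac{\theta_0^2}2=\frac{\pi^2n^2}{8N^2}\le\frac{\pi^2n^2}{8\ell^2}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{THM:ball} and Theorem~\ref{THM:simplex}}
Both statements are unchanged when $f$ is replaced by $\alpha f+\beta$ with
$\alpha>0$. As $f$ is not constant on $\X$, we may take $f_{\min}=-1$ and
$f_{\max}=1$. Put $D:=sd$ and $\ell:=sr$. Then $F:=f\circ\varphi$ lies in
$\Pol(S)_D$, and $\|F\|_S=1$.

Let $\K$ be the operator~\eqref{EQ:operator} with $q$ as in
Lemma~\ref{LEM:square}. It satisfies~\eqref{P1}, and it
satisfies~\eqref{P2} by Lemma~\ref{LEM:sos}. Since $D/\ell=d/r$ and
$\pi^2<10$, Lemma~\ref{LEM:norm} gives~\eqref{P3} with
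\[
\eta:=\frac54\cdot\frac{n^2d^2}{r^2}.
\]
The assumption $r\ge2nd$ ensures that $\eta\le5/16$. Therefore
$F+\frac1{1-\eta}\in\Sigma(S)_{2sr}$ by Lemma~\ref{LEM:inversion}, and
$f+\frac1{1-\eta}\in\T(\X)_{2r}$ by Lemma~\ref{LEM:descent}. It follows that
\[
f_{\min}-\lb(f,\T(\X))_r\le-1+\frac1{1-\eta}=\frac{\eta}{1-\eta}
\le\frac{20}{11}\cdot\frac{n^2d^2}{r^2}.
\]
As $f_{\max}-f_{\min}=2>20/11$, both theorems follow.\qed

\section{Concluding remarks}

\subsection*{Summary}
One estimate on an odd-dimensional sphere gives the rate $O(1/r^2)$ on both
the ball and the simplex. In terms of degrees, for $0<\varepsilon\le1/4$ the
polynomial $f-f_{\min}+\varepsilon(f_{\max}-f_{\min})$ lies in
$\T(\X)_{2r}$ as soon as $r\ge nd/\sqrt\varepsilon$. We have not revisited
the secondary results of~\cite{Slot} on measure-based upper bounds, and our
argument does not give the rate $O(1/r^4)$ announced in~\cite{Betal}.

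\subsection*{The harmonic constant}
The factor $\gamma(\X)_d$ in~\eqref{EQ:slot} is the cost of splitting $f$
into eigenfunctions and estimating each separately.
Lemma~\ref{LEM:norm} never splits $f$, so this cost does not arise. Slot
asks whether $\gamma(\X)_d$ is bounded independently of $n$ for fixed $d$.
We do not answer that question, but Theorems~\ref{THM:ball}
and~\ref{THM:simplex} give the quadratic dependence on $n$ that a positive
answer would imply for~\eqref{EQ:slot}.

\subsection*{The hypersphere}
Theorem~\ref{THM:ball} also recovers the rate of~\cite{FF} on spheres of
either parity. A polynomial of degree $d$ agrees on $S^{n-1}$ with a
harmonic polynomial of degree at most $d$. By the maximum principle, the
latter has the same extreme values on $B^n$ as on $S^{n-1}$. Its certificate
in $\T(B^n)_{2r}$ restricts to a sum of squares on $S^{n-1}$. So the bound
$(nd/r)^2(f_{\max}-f_{\min})$ holds on $S^{n-1}$ for $r\ge2nd$, whether or
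not $f$ is homogeneous.

\end{document}
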